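# Order-Optimal Interval Observers with Fewer Sensors than Unknown Inputs for Contractive, Observable Systems with a Known Linear Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known linear plant is driven by a known input and by unknown inputs that obey unknown Lipschitz dynamics. We determine how tightly the state, the unknown inputs and their dynamics can be enclosed when the plant is not left invertible, so that no unknown-input observer exists. The augmented system is assumed to be contractive and uniformly observable with known constants, and to have an equilibrium at the origin. The noise is bounded and otherwise arbitrary.

We build an interval observer from linear programs. Under a sufficiently rich input, its widths are bounded by a shortest-path distance defined by the true dynamics and one Kronecker index of the plant. No correct observer improves this bound by more than a constant factor, provided that the model satisfies the prior bounds strictly, the system starts at rest, and the process noise stays within half its bound. For such models we obtain a necessary and sufficient condition for the widths to vanish with the noise.

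Near a stable, observable linear model, and under a controllability assumption, this condition reduces for Baire-generic dynamics to a rank test on the known matrices. In that setting, for a generic plant of order $n$ with one actuator and one sensor, $p\ge2$ unknown inputs and their dynamics can be learned if $n\ge p^2-p-1$, and cannot if $n<p(p-1)/2$.

## I. Introduction

*Motivation.* Faults, attacks and unmodeled subsystems are often represented as unknown inputs. If these inputs are arbitrary signals, reconstructing them requires left invertibility, and hence at least as many sensors as unknown inputs. Khajenejad, Jin and Yong [1] proposed to regard them instead as the state of an unknown Lipschitz system, and to enclose that system together with the plant state. This raises a basic question. Does the mere existence of an input model allow guaranteed estimation with too few sensors, and if so, to what accuracy?

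*Literature review.* The observer of [1] returns correct enclosures, and its model bounds tighten monotonically. A later design computes observer gains by semidefinite programming [2]. Correctness, monotonicity and bounded widths leave open whether the enclosures approach the truth. Observers for unmodeled inputs are well understood in the linear case [3]; see [4] for recent nonlinear theory.

Lipschitz envelopes for unknown functions are developed in [5], [6]. The convergence rates in [7] for such envelopes, and in [8] for linear set-membership estimation, use measured regressors. Direct filtering [9] treats the state as a Lipschitz function of an input-output window. We borrow that idea, but without its training measurements of the estimated variable. The method of [10] needs no state measurements, but its bounded state sets require a sensor matrix of full column rank.

The identifiability of unknown functions in differential equations is studied by differential algebra in [11]. Another approach compares realizations through a state isomorphism [12], [13]. Related arguments use known inputs to identify latent systems in controllable canonical form [14]. These results concern exact data. Our proofs develop a quantitative form of the isomorphism method. At zero noise, the obstruction that we find is a Lipschitz analogue of the common information of Gács and Körner [15] and Nair [16].

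*Contributions.* We consider the setting of [1] with a linear known part and additive noise. The augmented system is contractive and uniformly observable, and has an equilibrium at the origin. For plants that are not left invertible, we prove the following.

1. An observer based on linear programming has widths bounded by an explicit *sibling distance* (Theorem 2). For a fixed model class, an experiment of length polynomial in the inverse noise bound provides enough excitation (Lemma 2).
2. Every correct observer has widths of at least the same order, at every time and for every input (Theorem 3). This holds for models interior to the prior class, started at rest, with process noise within half its bound. It gives an exact criterion for learnability (Corollary 1).
3. Near a stable, observable linear model, and under controllability assumptions, two rank tests decide whether generic models are learnable and whether all are (Theorem 4). Generically, one actuator and one sensor then support on the order of $\sqrt n$ unknown inputs (Corollary 2). This effect needs nonlinearity: with one actuator, one sensor and $p\ge2$, no controllable linear model of a generic plant is learnable.

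To our knowledge, these are the first matching bounds for guaranteed state and model estimation without left invertibility.

## II. Preliminaries

*Notation.* We write $|\cdot|$ for the maximum norm and its induced matrix norm. Lipschitz constants and distances refer to this norm. The relation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the system matrices and on the data of Assumptions 1–3, unless stated otherwise. In particular, $c$ does not depend on time or on the noise bound. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

**Definition 1** (Interval and Width). An interval is a set $\{z:\underline z\le z\le\overline z\}$, with componentwise inequalities. Its width is $|\overline z-\underline z|$.

**Proposition 1** (Kronecker Form [17, Ch. XII]). *For every real pencil $\lambda P_1-P_0$, there are invertible real matrices $S,T$ such that $S(\lambda P_1-P_0)T$ is block diagonal. In the coordinates $\chi=T^{-1}e$, each block of the equation $P_1e^+=P_0e$ has one of four forms:*

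- *(K1) a column block of index $\mu\ge0$, with variables $\chi_0,\dots,\chi_\mu$ and equations $\chi_j^+=\chi_{j+1}$ for $0\le j<\mu$;*
- *(K2) a zero row, or a row block $\chi_1^+=0$, $\chi_{j+1}^+=\chi_j$ for $1\le j<\mu$, and $\chi_\mu=0$;*
- *(K3) $J\chi^+=\chi$, with $J$ nilpotent;*
- *(K4) $\chi^+=J\chi$.*

*The least degree of a nonzero polynomial vector in the kernel of the pencil is the least index of a column block. A vector of this degree can be chosen whose coefficients are distinct columns of $T$.*

## III. Problem Formulation

***System Assumptions.*** We study the system
$$
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+Gd_k+w^x_k,\\
d_{k+1}&=h(x_k,d_k,u_k)+w^d_k,\\
y_k&=Cx_k+Hd_k+v_k.
\end{aligned}\tag{1}
$$
Here $x_k\in\mathbb R^n$ is the state, $d_k\in\mathbb R^p$ the unknown input, $u_k\in\mathcal U=[-1,1]^m$ the known input and $y_k\in\mathbb R^l$ the output. All four dimensions are positive. The matrices are known and $h$ is unknown. With $w_k=(w_k^x,w_k^d)$, the noise satisfies $|w_k|,|v_k|\le\varepsilon$ for a known $\varepsilon\in[0,1]$.

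Put $z=(x,d)$, $E=[I_n\ \ 0]$, $\hat A=[A\ \ G]$ and $\hat C=[C\ \ H]$. Then
$$
z_{k+1}=F(z_k,u_k)+w_k,\qquad F(z,u)=(\hat Az+Bu,\ h(z,u)).\tag{2}
$$
We write $F_0=F(\cdot,0)$. The constants $L,K>0$, $\rho\in(0,1)$ and $N\ge1$, and the norm $\|\cdot\|_*$ below, are known.

**Assumption 1.** The map $h:\mathbb R^{n+p}\times\mathcal U\to\mathbb R^p$ is $L$-Lipschitz, and $h(0,0)=0$.

**Assumption 2.** For all $z,z',u$, we have $\|F(z,u)-F(z',u)\|_*\le\rho\|z-z'\|_*$.

**Assumption 3.** Any two solutions of (2), with disturbances of any size, satisfy
$$
\max_{0\le s\le N}|z_s-z'_s|\le K\max_{0\le s<N}\big|\big(\hat C(z_s-z_s'),\,u_s-u_s',\,w_s-w_s'\big)\big|.\tag{3}
$$

Assumption 3 says that the state could be estimated if $h$ were known. Let $\mathcal H$ be the class of all $h$ that satisfy Assumptions 1–3. We call $h$ *interior* if it also satisfies them with some $L'<L$, $\rho'<\rho$ and $K'<K$. Such classes contain entire Lipschitz balls.

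**Proposition 2.** *Let $h_0$ be linear, with augmented dynamics $\mathbf Az+\mathbf Bu$. Suppose that $\mathbf A$ is Schur stable and $(\mathbf A,\hat C)$ is observable. Then there is a class $\mathcal H$ such that, for all small $r>0$, every member of*
$$
\mathcal B_r=\{h_0+g:\ g(0,0)=0,\ g\text{ is }r\text{-Lipschitz}\}
$$
*is interior.*

A *history* is a sequence $\omega=(\omega_1,\omega_2,\dots)$ in $\mathcal U$, where $\omega_s$ is the input applied $s$ steps ago. By Assumption 2, it determines a noise-free state $Z(\omega)$, and $F(Z(\omega),u)=Z(u,\omega)$. Finite histories are padded with zeros and give the states reached from rest. The *operating set* $\mathcal Z$ is the range of $Z$. It is compact, contains $0$ and satisfies $F(\mathcal Z\times\mathcal U)=\mathcal Z$. The states reached from rest are dense in it.

**Definition 2** (Correctness and Learnability). An observer maps the record $(y_0,\dots,y_k,u_0,\dots,u_{k-1})$ to an interval and two functions $\underline h_k,\overline h_k$. It is *correct* if the interval contains $z_k$ and $\underline h_k\le h\le\overline h_k$, for every $h\in\mathcal H$, initial state and admissible noise that produce the record.

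Let $\Delta^z_k$ be the width of the interval, and let $\Delta^h_k=\sup_{\mathcal Z\times\mathcal U}|\overline h_k-\underline h_k|$. We call $h$ *learnable* if, for each $\alpha>0$, there are $\varepsilon>0$, an input policy and a correct observer such that
$$\limsup_{k\to\infty}\max(\Delta_k^z,\Delta_k^h)\le\alpha$$
from $z_0=0$ under every admissible noise.

**Problem 1.** Find the smallest achievable widths up to constant factors, construct an observer that attains them, and decide which models are learnable.

## IV. Window-Based State and Model Interval Observers

### A. Observer's Structure

The Lipschitz condition on $h$ is nonconvex in the unknown states, because they appear on both sides of the inequality. We instead compare states through the measured windows
$$W_i=(y_{i+s},u_{i+s})_{s=0}^{N-1}.$$
At time $k\ge N$, let $\mathcal P_k$ be the polytope of all $(\hat z_0,\dots,\hat z_k)$ that satisfy three groups of constraints, named after the steps in [1].

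***State Propagation:*** for $i<k$,
$$|E\hat z_{i+1}-\hat A\hat z_i-Bu_i|\le\varepsilon.\tag{4a}$$

***Measurement Update:*** for $i\le k$,
$$|y_i-\hat C\hat z_i|\le\varepsilon.\tag{4b}$$

***Model Learning:*** for $0\le i,j\le k-N$ and $0\le s\le N$,
$$
|\hat z_{i+s}-\hat z_{j+s}|\le K(|W_i-W_j|+2\varepsilon),\qquad|\hat z_{i+s}|\le K(|W_i|+2\varepsilon).\tag{4c}
$$

Let $\mathcal I_{i|k}$ be the smallest interval containing all values of $\hat z_i$ on $\mathcal P_k$. Denote the bounds on its $d$-component by $\underline d_{i|k}$ and $\overline d_{i|k}$. The observer returns $\mathcal I_{k|k}$ and, componentwise,
$$
\begin{aligned}
\overline h_k(z,u)&=\min_{i<k}\Big(\overline d_{i+1|k}+\varepsilon+L\max_{z'\in\mathcal I_{i|k}}|(z-z',u-u_i)|\Big),\\
\underline h_k(z,u)&=\max_{i<k}\Big(\underline d_{i+1|k}-\varepsilon-L\max_{z'\in\mathcal I_{i|k}}|(z-z',u-u_i)|\Big).
\end{aligned}\tag{5}
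$$
These are Lipschitz envelopes for interval data, as in [1]. For $k<N$ the observer returns infinite bounds. Each interval endpoint is the value of a linear program with $O(k)$ variables and $O(k^2)$ constraints.

### B. Correctness of the Observer

**Theorem 1** (Correctness). *Under Assumptions 1–3, the observer (4)–(5) is correct for every input.*

### C. Observer Accuracy

Consider the system pencil
$$
P(\lambda)=\begin{bmatrix}\lambda I-A&-G\\C&H\end{bmatrix}.\tag{6}
$$
Let $\kappa$ be the least degree of a nonzero polynomial vector $q(\lambda)=\sum_jq_j\lambda^j$ with $Pq=0$. The plant is left invertible exactly when no such vector exists. **Except in Remark 1, we assume that $\kappa$ is finite.** This always holds when $p>l$.

By Proposition 1, we may take $q_0,\dots,q_\kappa$ linearly independent. They satisfy
$$
\hat Aq_0=0,\qquad Eq_j=\hat Aq_{j+1}\ \ (j<\kappa),\qquad Eq_\kappa=0,\qquad\hat Cq_j=0.\tag{7}
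$$
Thus $q_\kappa,\dots,q_0$ is an excursion that the sensors cannot see. If $d_k$ were an arbitrary signal, any multiple of this excursion could be added to the trajectory, and no finite interval would be correct.

In (1), the amplitude of a hidden excursion must be a function of the state. The excursion also begins $\kappa$ steps before it ends, so its amplitude cannot depend on the inputs applied in between. The next definition measures how much freedom remains.

**Definition 3** (Sibling Distance). Two states are *siblings*, written $z\sim z'$, if $z=Z(\omega)$ and $z'=Z(\omega')$ for histories with $\omega_s=\omega'_s$ for all $s>\kappa$. For $\delta\ge0$ and $z\in\mathbb R^{n+p}$, let
$$
\sigma_\delta(z)=\inf\Big\{t\delta+\sum_{i=0}^t|a_i-b_i|:\ t\ge0,\ a_0=0,\ b_t=z,\ b_{i-1}\sim a_i\ \ (1\le i\le t)\Big\}.\tag{8}
$$
Define also
$$
\Phi_\delta(z)=\delta+\max_{0\le j\le\kappa}\sigma_\delta(F_0^j(z)),\qquad D_\delta=\delta+\max_{\mathcal Z}\sigma_\delta=\max_{\mathcal Z}\Phi_\delta.\tag{9}
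$$

In words, $\sigma_\delta$ is the distance from the origin when a jump between siblings costs $\delta$. It is 1-Lipschitz, vanishes at $0$, and differs by at most $\delta$ between siblings. It is nondecreasing in $\delta$, and $\sigma_{c\delta}\le c\sigma_\delta$ for $c\ge1$.

The following lemma bounds every state-dependent error that is nearly invisible to the sensors.

**Lemma 1** (Rigidity). *Suppose that $\psi:\mathcal Z\to\mathbb R^{n+p}$ satisfies, for all $z,z'\in\mathcal Z$ and $u\in\mathcal U$,*
$$
\begin{gathered}
|\psi(z)-\psi(z')|\lesssim|z-z'|+\delta,\qquad|\psi(0)|\lesssim\delta,\\
|E\psi(F(z,u))-\hat A\psi(z)|+|\hat C\psi(z)|\lesssim\delta.
\end{gathered}\tag{10}
$$
*Then $|\psi(z)|\lesssim\Phi_\delta(z)$ on $\mathcal Z$.*

**Definition 4** (Fill Distance). For $k\ge2N$, let $\eta_k$ be the least $\eta$ with these two properties:

1. $\operatorname{dist}(z_{k-N},\mathcal Z)\le\eta$.
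2. For every $z\in\mathcal Z$ and word $a\in\mathcal U^{2N}$, some $i\le k-2N$ satisfies $|z_i-z|\le\eta$ and $|(u_i,\dots,u_{i+2N-1})-a|\le\eta$.

**Theorem 2** (Upper Bounds on the Widths). *Let $h\in\mathcal H$, $k\ge2N$ and $\delta=\varepsilon+\eta_k$. For every initial state and admissible noise, the observer (4)–(5) satisfies*
$$
\Delta^z_k\lesssim\Phi_\delta(z_k)\lesssim D_\delta,\qquad\Delta^h_k\lesssim D_\delta.\tag{11}
$$

The fill distance can be brought down to the noise level without knowing $h$.

**Lemma 2** (Excitation). *Let $h\in\mathcal H$. The following hold for every admissible noise.*

*(a) If blocks of the input approximate every finite word arbitrarily well, then $\limsup_k\eta_k\lesssim\varepsilon$. Independent uniform inputs have this property almost surely.*

*(b) Let $z_0=0$ and $0<\varepsilon\le1/2$. There is an adaptive experiment, designed without knowledge of $h$, of length*
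$$T_\varepsilon\lesssim\varepsilon^{-(n+p+2Nm)}\log^2(1/\varepsilon),$$
*such that $\eta_k\lesssim\varepsilon$ for all $k\ge T_\varepsilon$, whatever inputs follow.*

### D. Observer Optimality

**Theorem 3** (Lower Bounds on the Widths). *Let $h$ be interior, $z_0=0$, $|w_k|\le\varepsilon/2$ and $|v_k|\le\varepsilon$. For every input policy and every $k\ge1$, every correct observer satisfies*
$$
\Delta^z_k\gtrsim\Phi_\varepsilon(z_k),\qquad\Delta^h_k\gtrsim D_\varepsilon.\tag{12}
$$
*This remains true if the observer is told that $z_0=0$. The constants also depend on the margins $L-L'$, $\rho-\rho'$ and $K-K'$.*

**Corollary 1** (Optimality and Learnability). *Let $h$ be interior.*

*(a) On the trajectories of Theorem 3, at every time after the experiment of Lemma 2(b), the observer (4)–(5) has $\Delta^z_k\asymp\Phi_\varepsilon(z_k)$ and $\Delta^h_k\asymp D_\varepsilon$. Both widths are within a constant factor of the smallest possible.*

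*(b) The following are equivalent:*

1. *$h$ is learnable.*
2. *$D_0=0$.*
3. *Every Lipschitz function on $\mathcal Z$ that takes equal values on siblings is constant.*

The last condition says that no nonconstant Lipschitz function of the state can be predicted $\kappa$ steps ahead without knowing the intervening inputs.

**Remark 1.** If the plant is left invertible, every $h\in\mathcal H$ is learnable by the same observer (Appendix C). Together with Corollary 1, this settles learnability for all interior models.

### E. Rank Conditions

We next express the criterion through the known matrices. Consider the condition
$$
\operatorname{rank}\,[\,B\ \ AB\ \cdots\ A^{\kappa-1}B\quad G\ \ AG\ \cdots\ A^{\kappa-2}G\,]=n.\tag{13}
$$
For $\kappa=1$ the matrix is $B$. For $\kappa=0$ the condition fails.

**Lemma 3** (Analytic Perturbation). *Let $(A,[B\ G])$ be controllable. Let $h$ be interior and extend to a real-analytic map on $\mathbb R^{n+p+m}$. Then there are analytic maps $g$, with $g(0,0)=0$ and arbitrarily small Lipschitz constant, such that the operating set of $h+g$ has nonempty interior. If (13) holds, $g$ can be chosen so that $h+g$ also has $D_0=0$.*

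We give $\mathcal B_r$ the topology of locally uniform convergence, in which it is compact and metrizable.

**Theorem 4** (Rank Tests). *Let $h_0$ and $\mathcal B_r$ be as in Proposition 2, with $r>0$ sufficiently small.*

*(a) Suppose that $(A,[B\ G])$ is controllable. If (13) holds, the learnable models form a dense $G_\delta$ subset of $\mathcal B_r$. Otherwise they form a nowhere dense subset.*

*(b) Suppose that $(\mathbf A,\mathbf B)$ is controllable. If $[\mathbf B\ \ \mathbf{AB}\ \cdots\ \mathbf A^{\kappa-1}\mathbf B]$ has rank $n+p$, then $D_\varepsilon\le c\varepsilon$ for all $h\in\mathcal B_r$, with $c$ independent of $h$ and $\varepsilon$. Otherwise $h_0$ is not learnable.*

**Corollary 2** (Number of Unknown Inputs). *Fix the dimensions, with $p>l$. For $(A,B,G,C,H)$ outside a proper algebraic set, $(A,[B\ G])$ is controllable, a model $h_0$ as in Proposition 2 exists, and*
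$$
\kappa=\Big\lfloor\frac n{p-l}\Big\rfloor,\qquad(13)\iff\kappa m+(\kappa-1)p\ge n.
$$
*If $m=l=1$, then (13) holds when $n\ge p^2-p-1$ and fails when $n<p(p-1)/2$. In this single-input, single-output case, no such $h_0$ with $(\mathbf A,\mathbf B)$ controllable is learnable.*

## V. Illustrative Example

Consider an actuator fault and a sensor fault observed through one sensor:
$$
x_{k+1}=u_k+d_{1,k}+w_k^x,\qquad y_k=x_k+d_{2,k}+v_k.
$$
Here $q(\lambda)=(1,\lambda,-1)$, so $\kappa=1$. Let the true input dynamics be
$$h(z,u)=(x/4+\gamma|u|,\ 0),\qquad0\le\gamma\le1.$$
The observer knows neither component of $h$.

The system contracts by $1/2$ in the norm $\max(|x|,2|d_1|,|d_2|)$. Given the inputs and noise, $y_1$ determines $d_{1,0}$, then $y_2$ determines $x_0$, and $y_0$ determines $d_{2,0}$. Hence these models are interior to one class with $N=3$, with margins independent of $\gamma$. We claim that, for $0<\varepsilon\le1$,
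$$D_\varepsilon\asymp\min(1,\varepsilon/\gamma),$$
where $\varepsilon/0=\infty$.

The operating set lies in the plane $d_2=0$, where
$$
Z(\omega)=\sum_{s\ge1}Q^{s-1}a(\omega_s),\qquad a(u)=(u,\gamma|u|),\qquad Q=\begin{bmatrix}0&1\\1/4&0\end{bmatrix}.
$$
Siblings differ by at most $\gamma$ in $d_1$, so $\sigma_\varepsilon(z)\ge\min(1,\varepsilon/\gamma)|d_1|$. The state $Z(0,1)$ has $d_1=1/4$, which gives the lower bound.

For the upper bound, note that $\sigma_\varepsilon(z)\le|z|\le8/3$ on $\mathcal Z$, and let $\gamma>0$. Call $Z(\omega)$ a *base* if $\omega_1=0$. Every state is a sibling of a base. If two bases differ by $(\alpha,\beta)$ with $|\alpha|\le1$ and $|\beta|\le\gamma|\alpha|$, they have a common sibling. Indeed, for $\alpha\ge0$,
$$(\alpha,\beta)=a\big(\tfrac12(\alpha+\beta/\gamma)\big)-a\big(-\tfrac12(\alpha-\beta/\gamma)\big).$$

Write a base as $a(\omega_3)/4+b$, where $|b|\le2$. Scaling all inputs other than $\omega_3$ by a factor in $[0,1]$ scales $b$ by that factor. Changing $\omega_3$ alone is a move of the above kind. So is switching $\omega_3$ between $1$ and $-1$ while changing $b$ by at most $\gamma/4$. Thus $O(1/\gamma)$ jumps lead to the origin, which proves the claim.

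For $\gamma=0$, no amount of data makes the model enclosure small. For each $\gamma>0$, the observer (4)–(5) eventually encloses the state, both faults and their dynamics to within $O(\varepsilon/\gamma)$ under the inputs of Lemma 2.

## VI. Conclusion

For contractive, uniformly observable systems with a known linear part and a known equilibrium, an unknown input model can compensate for missing sensors. The sibling distance gives the achievable widths up to constant factors, under the margins of Theorem 3, and linear programs attain them. Near a stable, observable linear model, a rank test on a controllable plant decides generic learnability.

The observer stores the whole record, and we have not optimized the constants or the experiment length. Nonlinear known parts, which [1] allows, are not covered, because their hidden excursions are not described by a constant pencil.

## Appendix: Proofs

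### A. Proofs of Proposition 2 and Theorem 1

For Proposition 2, choose a norm with $\|\mathbf A\|_*<1$ and let $N=n+p$. For small $r$, Assumptions 1 and 2 hold uniformly on $\mathcal B_r$. By observability, $h_0$ satisfies (3) with some constant $K_0$.

For $h_0+g$, let $X$ and $Y$ be the maxima on the left and right of (3). Treating $g$ as part of the disturbance gives $X\le K_0(Y+rX+rY)$. Hence $X\le4K_0Y$ when $r\le\min(1,1/(2K_0))$. Enlarging the three constants slightly makes all these models interior. ∎

For Theorem 1, the true trajectory satisfies (4a) and (4b). Applying (3) to two of its segments, or to one segment and the zero solution, gives (4c). Thus $z_i\in\mathcal I_{i|k}$ for all $i\le k$. Since $|h(z_i,u_i)-d_{i+1}|\le\varepsilon$, Assumption 1 gives $\underline h_k\le h\le\overline h_k$. ∎

### B. Proof of Lemma 1

Apply Proposition 1 to (6), and put $\chi=T^{-1}\psi$. By (10), the equations (K1)–(K4) hold up to $O(\delta)$, with $\chi$ evaluated at any $z\in\mathcal Z$ and $\chi^+$ at any successor $F(z,u)$. Successors remain in $\mathcal Z$, so the equations can be iterated.

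In a row block, $\chi_\mu=O(\delta)$ on $\mathcal Z$, and downward induction gives the same for the other coordinates. In a block (K3), iteration and nilpotency give $\chi=O(\delta)$.

Call a scalar coordinate $\xi$ of $\chi$ *predictable* if it differs by $O(\delta)$ between siblings. Consider a chain in (8) that ends in $\mathcal Z$. Each of its $t$ jumps changes such a coordinate by $O(\delta)$. Each of its $t+1$ gaps changes it by $O(|a_i-b_i|+\delta)$. Also $\xi(0)=O(\delta)$. Taking the infimum over chains gives
$$|\xi(z)|\lesssim\delta+\sigma_\delta(z).\tag{14}$$

In a block (K4), the value of $\chi$ after any $\kappa$ inputs from $z$ is $J^\kappa\chi(z)+O(\delta)$. Its coordinates are therefore predictable.

A column block has index $\mu\ge\kappa$. If $j+\kappa\le\mu$, the value of $\chi_j$ after any $\kappa$ inputs from $z$ is $\chi_{j+\kappa}(z)+O(\delta)$, so $\chi_j$ is predictable. For arbitrary $j\le\mu$, put $s=\min(j,\kappa)$. Then
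$$\chi_j(z)=\chi_{j-s}(F_0^s(z))+O(\delta),\qquad(j-s)+\kappa\le\mu.$$
Applying (14) at $F_0^s(z)$ gives $|\chi_j(z)|\lesssim\Phi_\delta(z)$. ∎

### C. Proofs of Theorem 2 and Remark 1

Fix $\hat z\in\mathcal P_k$ and put $e_i=\hat z_i-z_i$. Let $\Lambda\ge1$ be a Lipschitz constant of $F$. If two admissible trajectory segments have initial states and inputs within $b$ of each other, their states and outputs differ by $O(b+\varepsilon)$ for $2N$ steps. We use this fact throughout.

Call a time $i$ *usable* if $N\le i\le k$ and $\operatorname{dist}(z_{i-N},\mathcal Z)\le\Lambda\delta$. The time $k$ is usable, and $\operatorname{dist}(z_i,\mathcal Z)\lesssim\delta$ at every usable time.

*Step 1: nearby states have nearby errors.* Let $i$ be usable. Apply Definition 4 to a point of $\mathcal Z$ nearest to $z_{i-N}$ and to the word
$$(u_{i-N},\dots,u_{i-1},0,\dots,0).$$
Denote the resulting time by $i^*-N$. Then $i^*\le k-N$, the inputs in $W_{i^*}$ are at most $\delta$ in norm, and
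$$|W_{i^*-N}-W_{i-N}|+|z_{i^*}-z_i|\lesssim\delta.$$
Constraint (4c) with $s=N$ gives $|\hat z_{i^*}-\hat z_i|\lesssim\delta$.

For usable $i$ and $j$, both starred windows have nearly zero inputs. Therefore
$$|W_{i^*}-W_{j^*}|\lesssim|z_i-z_j|+\delta,\qquad|W_{i^*}|\lesssim|z_i|+\delta.$$
Constraint (4c) with $s=0$ now gives
$$|e_i-e_j|\lesssim|z_i-z_j|+\delta,\qquad|e_i|\lesssim|z_i|+\delta.\tag{15}$$

*Step 2: the error as a function of the state.* Let $(z,u)\in\mathcal Z\times\mathcal U$. Choose a point of $\mathcal Z$ and $N$ inputs that lead from it to $z$. Append $u$ and $N-1$ zeros, and apply Definition 4. This gives a time $i=i(z,u)\le k-N$ with
$$|z_i-z|+|u_i-u|+|z_{i+1}-F(z,u)|\lesssim\delta.$$
The time $i$ is usable. So is $i+1$, because $\operatorname{dist}(z_{i+1-N},\mathcal Z)\le\Lambda\eta_k+\varepsilon\le\Lambda\delta$.

Define $\psi(z)=e_{i(z,0)}$. By (15), $\psi$ satisfies the first line of (10). Moreover, $e_i=\psi(z)+O(\delta)$ whenever $i$ is usable and $|z_i-z|\lesssim\delta$. From (4a) and (4b),
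$$|Ee_{i+1}-\hat Ae_i|\le2\varepsilon,\qquad|\hat Ce_i|\le2\varepsilon.$$
Taking $i=i(z,u)$ gives the second line of (10).

*Step 3: the widths.* Lemma 1 and the Lipschitz continuity of $\Phi_\delta$ give $|e_i|\lesssim\Phi_\delta(z_i)\lesssim D_\delta$ at every usable time. Since $\hat z\in\mathcal P_k$ was arbitrary, the same bound holds for the width of $\mathcal I_{i|k}$. Taking $i=k$ proves the state bound. Using the index $i(z,u)$ in (5) proves the model bound. ∎

For Remark 1, Steps 1 and 2 are unchanged, and the pencil has no column blocks. Blocks (K2) and (K3) again contribute $O(\delta)$. Each $z\in\mathcal Z$ lies within $O(\rho^t)$ of a state reached from rest in $t$ steps. Hence a block (K4) satisfies
$$|\chi(z)|\lesssim\rho^t+\delta\sum_{s=0}^t|J|^s\qquad\text{for every }t.$$
As in Step 3, these bounds pass to both widths. Choose $t$ large, then $\varepsilon$ small, and apply Lemma 2. ∎

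### D. Proof of Lemma 2

*(a)* By Assumption 2, the trajectory is bounded and $\limsup_k\operatorname{dist}(z_k,\mathcal Z)\lesssim\varepsilon$. Suppose that $M$ consecutive inputs are within $\alpha$ of $\omega_M,\dots,\omega_1$. The resulting state is then within $c(\varepsilon+\alpha)+c'\rho^M$ of $Z(\omega)$, where $c'$ may depend on $z_0$.

By compactness, every word in $\mathcal U^{M+2N}$ has been matched to within $\alpha$ by some finite time. Let $M\to\infty$ and $\alpha\to0$. For independent uniform inputs, each box in a countable base of the word spaces is almost surely visited.

*(b)* Put $M=\lceil\log\varepsilon/\log\rho\rceil$. All states are bounded by a constant, so $M$ zero inputs bring the state within $O(\varepsilon)$ of the origin. To *test* a finite history $\omega$, apply $M$ zeros, then $\omega$ in chronological order, then $N$ zeros. Let $Y(\omega)$ consist of the outputs during the last $N$ steps. Assumptions 1–3 give
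$$
\begin{aligned}
|Z(\omega)-Z(\omega')|&\lesssim|Y(\omega)-Y(\omega')|+\varepsilon,\\
|Y(\omega)-Y(\omega')|&\le c_1\big(|Z(\omega)-Z(\omega')|+\varepsilon\big),
\end{aligned}
$$
with a known constant $c_1$.

Fix an $\varepsilon$-grid of $\mathcal U$, and let $\mathcal L_0$ contain only the empty history. Given $\mathcal L_t$, test every $(u,\omega)$ with $u$ in the grid and $\omega\in\mathcal L_t$. Let $\mathcal L_{t+1}$ be a maximal subset whose values of $Y$ are pairwise more than $2c_1\varepsilon$ apart.

The retained states are $\varepsilon$-separated, so there are $O(\varepsilon^{-(n+p)})$ of them. Every discarded state is within $O(\varepsilon)$ of a retained one. Let $b_t$ be the largest $\|\cdot\|_*$-distance from a state reached from rest in $t$ steps to $Z(\mathcal L_t)$. Then $b_0=0$ and $b_{t+1}\le\rho b_t+O(\varepsilon)$. Thus $Z(\mathcal L_M)$ is an $O(\varepsilon)$-net of $\mathcal Z$.

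Finally, for every history in $\mathcal L_M$ and every grid word of length $2N$, apply $M$ zeros, the history and the word. This gives the second property in Definition 4 with $\eta\lesssim\varepsilon$. The first property holds at all times by contraction. In total there are $O(M\varepsilon^{-(n+p+2Nm)})$ runs, each of length $O(M)$. ∎

### E. Proof of Theorem 3

We construct a second model that explains the same record. For a small $\theta>0$, independent of $\varepsilon$, put
$$
\psi(z)=\theta\sum_{j=0}^\kappa q_j\,\sigma_\varepsilon(F_0^j(z)),\qquad\varphi(z)=z+\psi(z).
$$
Then $\psi$ is $O(\theta)$-Lipschitz, $\psi(0)=0$ and $\hat C\psi=0$. Hence $\varphi$ is a bi-Lipschitz bijection of $\mathbb R^{n+p}$. Writing $\psi_d$ for the $d$-component of $\psi$, define
$$\tilde h(\varphi(z),u)=h(z,u)+\psi_d(F(z,u)).$$
The corresponding augmented map satisfies
$$
\tilde F(\varphi(z),u)=F(z,u)+\beta(z,u)=\varphi(F(z,u))-(R(z,u),0),\tag{16}
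$$
where
$$\beta(z,u)=\big(\hat A\psi(z),\ \psi_d(F(z,u))\big),\qquad R(z,u)=E\psi(F(z,u))-\hat A\psi(z).$$
Both $\beta$ and $R$ are $O(\theta)$-Lipschitz.

*Step 1: $\tilde h\in\mathcal H$.* We have $\tilde h(0,0)=0$. By (16), Assumptions 1 and 2 hold with constants $L'+O(\theta)$ and $\rho'+O(\theta)$.

Let $\tilde z_s$ be a solution for $\tilde h$ with disturbance $\tilde w_s$. Then $z_s=\varphi^{-1}(\tilde z_s)$ is a solution for $h$ with disturbance
$$w_s=\tilde w_s+\beta(z_s,u_s)-\psi(z_{s+1}),$$
and $\hat Cz_s=\hat C\tilde z_s$. Take two such solutions. Let $X$ be the left maximum in (3) for the states $z_s$, and let $Y$ be the right maximum for the tilded solutions. Then
$$X\le K'\big(Y+O(\theta)(X+Y)\big).$$
So (3) holds for $\tilde h$ with constant $K'+O(\theta)$. For small $\theta$, it follows that $\tilde h\in\mathcal H$.

*Step 2: $\tilde h$ explains the record.* By (7),
$$
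R(z,u)=\theta\sum_{j=0}^{\kappa-1}Eq_j\Big[\sigma_\varepsilon\big(F_0^j(F(z,u))\big)-\sigma_\varepsilon\big(F_0^{j+1}(z)\big)\Big].
$$
For $z\in\mathcal Z$, the two states in each bracket have histories that differ only in position $j+1\le\kappa$. They are siblings, so $|R|\lesssim\theta\varepsilon$ on $\mathcal Z\times\mathcal U$. The true trajectory stays within $O(\varepsilon)$ of $\mathcal Z$, so the same estimate holds along it.

By (16), the sequence $\varphi(z_k)$ is a solution for $\tilde h$ with disturbance
$$\tilde w_k=\varphi(F(z_k,u_k)+w_k)-\varphi(F(z_k,u_k))+(R(z_k,u_k),0).$$
For small $\theta$, we have $|\tilde w_k|\le\varepsilon/2+O(\theta\varepsilon)\le\varepsilon$. Fix such a $\theta\le1/2$. The new solution starts at $0$ and produces the same outputs. An adaptive policy therefore also produces the same inputs.

*Step 3: the state width.* A correct interval contains $z_k$ and $z_k+\psi(z_k)$. Since the $q_j$ are linearly independent,
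$$\Delta_k^z\gtrsim\max_{j\le\kappa}\sigma_\varepsilon(F_0^j(z_k)).$$
Also, adding $\varepsilon q_0/(2|q_0|)$ to $w_{k-1}$ is admissible and leaves the record up to time $k$ unchanged. Thus $\Delta_k^z\ge\varepsilon/2$. Together these give the first bound in (12).

*Step 4: the model width.* Let $\Gamma=\sup_{\mathcal Z\times\mathcal U}|\tilde h-h|$, so that $\Delta_k^h\ge\Gamma$. Consider any noise-free solution $z_t^\circ$ for $h$ from rest. It is a solution for $\tilde h$ with disturbance at most $\Gamma$. By (16), $\varphi(z_t^\circ)$ is a solution for $\tilde h$ with disturbance $O(\varepsilon)$. Contraction gives $|\psi(z_t^\circ)|\lesssim\Gamma+\varepsilon$. These states are dense in $\mathcal Z$, so $D_\varepsilon\lesssim\Gamma+\varepsilon$.

It remains to show that $\Delta_k^h\gtrsim\varepsilon$. Add $\theta'\min(|u|,\varepsilon)$ to the first component of $h$. The resulting model has constants $L'+\theta'$, $\rho'$ and $K'(1+\theta')$, so it lies in $\mathcal H$ for a small fixed $\theta'\le1/2$. Subtracting the added term from the process noise reproduces the record. At $|u|=1$ the two models differ by $\theta'\varepsilon$. ∎

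### F. Proof of Corollary 1

Part (a) follows from Theorems 2 and 3, Lemma 2(b), and the inequality $\sigma_{c\varepsilon}\le c\sigma_\varepsilon$.

For (b), exchanging the two infima shows that $\sigma_\delta\downarrow\sigma_0$ as $\delta\downarrow0$. By Dini's theorem, $D_\delta\downarrow D_0$. If $D_0=0$, Theorem 2 and Lemma 2 give learnability. If $D_0>0$, Theorem 3 gives $\Delta^h_k\gtrsim D_0$ for every $\varepsilon$, which excludes it.

The function $\sigma_0$ is Lipschitz, vanishes at $0$ and takes equal values on siblings. Conversely, any $c$-Lipschitz function $\xi$ on $\mathcal Z$ with equal values on siblings satisfies $|\xi(z)-\xi(0)|\le c\sigma_0(z)$. Hence conditions 2 and 3 are equivalent. ∎

### G. Proof of Lemma 3

Write $F(z,u)=A_0z+B_0u+G_0h(z,u)$, where
$$
A_0=\begin{bmatrix}A&G\\0&0\end{bmatrix},\qquad B_0=\begin{bmatrix}B\\0\end{bmatrix},\qquad G_0=\begin{bmatrix}0\\I_p\end{bmatrix}.
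$$
By the Hautus test, $(A_0,[B_0\ G_0])$ is controllable. Let $\mathcal R$ be the span of the columns of $A_0^s[B_0\ G_0]$ for $0\le s<\kappa$. Condition (13) is equivalent to $\mathcal R=\mathbb R^{n+p}$. All perturbations below are taken small enough to keep the model interior.

*Step 1: a controllable linearization.* If $Dh(0,0)=\Theta$, the linearization is $[\tilde A\ \tilde B]=[A_0\ B_0]+G_0\Theta$. It is uncontrollable exactly when
$$\pi[\lambda I-A_0\ \ {-B_0}]=\pi G_0\Theta$$
for some $\lambda\in\mathbb C$ and some nonzero complex row vector $\pi$. Controllability of $(A_0,[B_0\ G_0])$ forces $\pi G_0\ne0$.

For fixed $\lambda$ and $\pi$, these are therefore $n+p+m$ independent affine conditions on a complex $\Theta$. With $\pi$ taken up to scale, the pair $(\lambda,\pi)$ has only $n+p$ parameters. The uncontrollable $\Theta$ thus lie in a set of positive codimension, and some maximal minor of the controllability matrix is a nonzero polynomial in $\Theta$.

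After adding a small linear map to $h$, we may assume that $(\tilde A,\tilde B)$ is controllable. Let $Z_M$ be the restriction of $Z$ to histories of length $M=n+p+\kappa$. It is a submersion at $0$, so $\mathcal Z$ has nonempty interior. From now on, assume (13).

*Step 2: distinct ways to reach one state.* Let
$$\zeta_s(\omega)=\big(Z(\omega_{s+1},\omega_{s+2},\dots),\ \omega_s\big)$$
be the state-input pair $s$ steps before the end. The derivative of $Z_M$ with respect to $\omega_s$ is
$$
X_s=\big(A_0+G_0h_z(\zeta_1)\big)\cdots\big(A_0+G_0h_z(\zeta_{s-1})\big)\big(B_0+G_0h_u(\zeta_s)\big).\tag{17}
$$

Put $V=\ker DZ_M(0)$. For each $s\le\kappa$, there is $v\in V$ with $D\zeta_s(0)v\ne0$ and $D\zeta_t(0)v=0$ for all $t<s$. To construct it, choose a nonzero $(z,u)\in\ker[\tilde A\ \tilde B]$. Steer the linearization to $z$ with the earliest $M-s\ge n+p$ inputs, apply $u$, and then apply zeros.

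The maps $D\zeta_s(0)|_V$, $s\le\kappa$, are thus nonzero and pairwise distinct. For generic $v^0,\dots,v^p\in V$, the vectors $D\zeta_s(0)v^i$ with $s\le\kappa$ and $0\le i\le p$ are all distinct.

Apply the implicit function theorem in its contraction-mapping form. It gives a product $\mathcal N$ of small balls in $V$ and $V^\perp$ with the following property: every map sufficiently $C^1$-close to $Z_M$ is a submersion on $\mathcal N$, and its zero set in $\mathcal N$ is a connected graph over the first ball.

Let $\omega^i=\tau v^i+o(\tau)$ be the point of the zero set of $Z_M$ above $\tau v^i$. Fix $\tau>0$ so small that the points $\zeta_s(\omega^i)$ with $s\le\kappa$ and $0\le i\le p$ are distinct.

*Step 3: making the sibling directions span.* By Hermite interpolation, there are maps $g_b$, each a polynomial times a fixed Gaussian and depending linearly on matrices $b=(b_{s,i})$, such that:

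- $g_b$ vanishes at the origin and at all $\zeta_s(\omega^i)$ with $s\le M$;
- $Dg_b(\zeta_s(\omega^i))=b_{s,i}$ for $s\le\kappa$.

Replacing $h$ by $h+g_b$ leaves these $p+1$ trajectories unchanged. By (17), the matrices $X_s(\omega^i)$, $s\le\kappa$, become polynomials in $b$.

For one value of $b$, the perturbed model has $h_z=0$ at all the points with prescribed derivatives, $h_u=0$ for $i=0$, and $h_u=\mathrm e_i\mathrm e_1^\top$ for $i\ge1$. Here $\mathrm e_i$ denotes a coordinate vector. For this value,
$$X_s(\omega^0)=A_0^{s-1}B_0,\qquad X_s(\omega^i)=A_0^{s-1}(B_0+G_0\mathrm e_i\mathrm e_1^\top).$$
Their columns span $\mathcal R=\mathbb R^{n+p}$. Some maximal minor is therefore a nonzero polynomial, so the columns also span for arbitrarily small $b$.

Fix such a $b$ and replace $h$ by $h+g_b$. Call a history *regular* if the endpoint map is a submersion there. The $\omega^i$ now lie in a connected set of regular points of one fiber of $Z_M$, and the columns of $X_1,\dots,X_\kappa$ at these points span $\mathbb R^{n+p}$.

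*Step 4: from one fiber to almost all fibers.* Fix $M'\ge M$ and work in the interior of $\mathcal U^{M'}$. Padding with zeros preserves the conclusion of Step 3. Put $\mathcal J=DZ_{M'}$. The columns of
$$\det(\mathcal J\mathcal J^\top)I-\mathcal J^\top\operatorname{adj}(\mathcal J\mathcal J^\top)\mathcal J$$
are analytic vector fields. At regular points they span $\ker\mathcal J$, the tangent space of the fiber.

Let $\mathcal F$ consist of the columns of $X_1,\dots,X_\kappa$ and all their iterated derivatives along these fields. Let $\omega$ be regular. By the identity theorem, a row vector annihilates $\mathcal F(\omega)$ exactly when it annihilates $X_1,\dots,X_\kappa$ on the whole component through $\omega$ of the regular part of its fiber.

It follows that $\mathcal F(\omega^0)$ spans $\mathbb R^{n+p}$. Some determinant formed from $n+p$ members of $\mathcal F$ is thus a nonzero analytic function, and so is $\det(\mathcal J\mathcal J^\top)$. Both are nonzero almost everywhere. Consequently, for almost every $\omega$, there are finitely many regular histories with endpoint $Z_{M'}(\omega)$ at which the columns of $X_1,\dots,X_\kappa$ together span $\mathbb R^{n+p}$.

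*Step 5: $\sigma_0$ vanishes.* Fix such an $\omega$. By taking local sections of $Z_{M'}$ through those finitely many histories, we obtain the same spanning property at every $z$ near $Z_{M'}(\omega)$.

The function $\sigma_0\circ Z_{M'}$ does not depend on $\omega_1,\dots,\omega_\kappa$. If $\sigma_0$ is differentiable at such a $z$, its gradient therefore annihilates a spanning set and is zero. By Rademacher's theorem and Lipschitz continuity, $\sigma_0$ is constant near $Z_{M'}(\omega)$.

The Lipschitz function $\sigma_0\circ Z_{M'}$ thus has zero gradient almost everywhere on the cube $\mathcal U^{M'}$. It equals its value at $0$, which is zero. Since $M'$ was arbitrary and the states reached from rest are dense in $\mathcal Z$, we obtain $D_0=0$. ∎

### H. Proof of Theorem 4

*(a)* Let $h_0+g\in\mathcal B_r$. Extend $g$ to all inputs by clipping $u$, and convolve with a narrow Gaussian. Then subtract the value at the origin and multiply by a number slightly below one. This approximates $h_0+g$ by an analytic model whose deviation from $h_0$ has Lipschitz constant less than $r$. The models provided by Lemma 3 are therefore dense in $\mathcal B_r$.

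By uniform contraction, $Z(\omega)$ is jointly continuous in $(h,\omega)$. The points of a chain in (8) can be specified by histories, with the sibling conditions imposed on the histories. Hence $\sigma_0(Z(\omega))$ is an infimum of continuous functions of $(h,\omega)$, and is upper semicontinuous. So is its maximum $D_0$ over the compact space of histories. Thus
$$\{D_0=0\}=\bigcap_{j\ge1}\{D_0<1/j\}$$
is a $G_\delta$ set. It is dense if (13) holds, and by Corollary 1 it is the set of learnable models.

If (13) fails, choose a nonzero row vector $\pi$ that annihilates $\mathcal R$. For every model, noise-free solutions satisfy $\pi z_{t+\kappa}=\pi A_0^\kappa z_t$. So $\pi z$ takes equal values on siblings. The set of models for which $\pi z$ is not identically zero on $\mathcal Z$ is open, and it is dense by Lemma 3. None of these models is learnable.

*(b)* Let $\mathbf R=[\mathbf B\ \cdots\ \mathbf A^{\kappa-1}\mathbf B]$, and suppose that it has a right inverse $\mathbf R^\dagger$. For every history $\omega'$, the map
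$$f(a)=Z(a,\omega')-Z(0^\kappa,\omega')-\mathbf Ra,\qquad a\in\mathcal U^\kappa,$$
vanishes at $0$ and is $O(r)$-Lipschitz, uniformly in $h$ and $\omega'$. Take $r$ so small that $f\circ\mathbf R^\dagger$ is $1/2$-Lipschitz, and put $r_0=1/(2|\mathbf R^\dagger|)$.

For $|e|\le r_0$, the contraction principle solves $b+f(\mathbf R^\dagger b)=e$ with $|b|\le2r_0$. Thus every point within $r_0$ of $Z(0^\kappa,\omega')$ is its sibling.

Now let $z=Z(a,\omega')\in\mathcal Z$. The path $t\mapsto Z(0^\kappa,t\omega')$, $0\le t\le1$, joins the origin to a sibling of $z$. By contraction, its Lipschitz constant is bounded uniformly. Cutting it into pieces of length at most $r_0$ gives a chain with a bounded number of jumps and no gaps. Hence $D_\varepsilon\le c\varepsilon$.

If $\mathbf R$ has smaller rank, choose $\pi\ne0$ with $\pi\mathbf R=0$. For $h_0$, the function $\pi z$ takes equal values on siblings. It is nonconstant on $\mathcal Z$, which has nonempty interior by controllability. So $h_0$ is not learnable. ∎

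### I. Proof of Corollary 2

Generically $(A,G)$ is controllable, and hence so are $(A,[B\ G])$ and $(A_0,G_0)$. The matrices $S$ for which $A_0+G_0S$ is Schur stable then form a nonempty open set. As $(A,G,S,C,H)$ varies, $(A_0+G_0S,\hat C)$ ranges over all pairs of its size. So for generic $(A,G,C,H)$, this pair is observable for a dense set of $S$. An $S$ with both properties gives $h_0(z,u)=Sz$.

Generically the first $l$ columns of $H$ are invertible. Eliminating the corresponding components of $d$ from $Cx+Hd=0$ reduces the kernel of (6) to that of $[\lambda I-A'\ \ {-G'}]$, without changing degrees. Here $G'$ has $p-l$ columns, and $(A',G')$ is a rational function of the data that takes every value.

The vector $(\lambda I-A')^{-1}G'\sum_ia_i\lambda^i$ is polynomial exactly when $\sum_i(A')^iG'a_i=0$. Thus $\kappa$ is the least $j$ for which $[G'\ \cdots\ (A')^jG']$ has dependent columns.

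For a generic pair, every initial set of columns of the block Krylov sequence has maximal rank. A witness with $t$ input columns is the matrix sending $\mathrm e_i$ to $\mathrm e_{i+t}$, together with the input matrix $[\mathrm e_1\cdots\mathrm e_t]$, where $\mathrm e_i=0$ for $i>n$. Hence $\kappa$ is the least $j$ with $(j+1)(p-l)>n$, which is $\lfloor n/(p-l)\rfloor$. The same fact for $(A,[B\ G])$ shows that (13) is equivalent to $\kappa m+(\kappa-1)p\ge n$.

For $m=l=1$, this inequality reads $\kappa(p+1)\ge n+p$. Since
$$\frac{n-p+2}{p-1}\le\kappa\le\frac n{p-1},$$
it holds if $n\ge p^2-p-1$ and fails if $2n<p(p-1)$. Finally, the matrix in Theorem 4(b) then has only $\kappa\le n<n+p$ columns, so no controllable $h_0$ is learnable. ∎
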